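# Spectral Class Imbalance: The Round Complexity of Local Training for Strongly Convex Federated Learning under Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-balanced client sampling is meant to let a few clients per round do the work of all of them. We prove that it can, and determine how fast training then is. We assume smooth, strongly convex class losses with condition number $\kappa$, exact gradients, and clients that differ only in the classes they hold. To every population we attach a spectral imbalance $\sigma_*\in[0,1]$, defined through the Gram matrix of reweighted label distributions. If $\sigma_*\sqrt\kappa$ exceeds an absolute constant and $\varepsilon\le1/\kappa$, then in high dimension the best local-training method needs
$$\Theta\big(\sigma_*\sqrt\kappa\,\log(1/\varepsilon)\big)$$
rounds. The lower bound allows full participation. With $B$ classes, the upper bound needs only $B\sigma_*^2$ clients per round, or enough to cover the classes if that is more. For random and for incidence-transitive label partitions, the covering size suffices, and the lower bound extends to all randomized first-order algorithms with any bounded number of local queries.

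## 1. Introduction

In cross-device federated learning (FL), the server trains with a small cohort in each round, and most clients hold only a few classes. Zhang et al. (2023) argued that class imbalance is what separates a random cohort from full participation. They measured it by the *Quadratic Class-Imbalance Degree* (QCID), which can be computed from inner products of label distributions. In their experiments, a sampler that favors small QCID, called Fed-CBS, performed about as well as full participation.

Their convergence bound improves as QCID decreases. An upper bound, however, cannot show that the remaining clients have nothing to add. Nor does it explain whether the diversity of the selected cohorts matters, a question they leave open.

We answer both questions for smooth, strongly convex losses under label skew. Our contributions are as follows.

- We define a **spectral class-imbalance degree** $\sigma$ from the same inner products as QCID (Section 3). Its minimum over client and class weights is $\sigma_*$.
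- We give a method that uses small, approximately balanced cohorts and needs $O((1+\sigma\sqrt\kappa)\log(\kappa/\varepsilon))$ rounds (Theorem 4.3). Guarantees based on Hessian similarity have $\sqrt{\sigma\kappa}$ in place of $\sigma\sqrt\kappa$.
- We prove a matching lower bound **for every population** with $\sigma_*\sqrt\kappa$ above a constant (Theorem 4.4). It holds in high dimension for all local-training methods, with full participation and unlimited local work. With a possibly smaller parameter, it holds for general randomized algorithms.
- We settle the standard partition in which each of $N$ clients holds $k\le B/2$ random classes (Theorem 5.2). Let $r=Nk/B\ge\log B+3$. For large $\kappa$ and small $\varepsilon$, the optimal number of rounds is of order $\sqrt{\kappa/\min(k,r)}\,\log(1/\varepsilon)$. It is the same **at every cohort size for which class balance is possible**.

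## 2. Preliminary and Related Work

There are $B$ classes with losses $F_b:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $w^*$ of $F=\frac1B\sum_bF_b$.

Client $n$ holds a nonempty set $I_n$ of classes and has a loss $F_{n,b}$ for each $b\in I_n$. Since it knows its labels, it can reweight these losses. The **population** is $(I_1,\dots,I_N)$. We assume that it covers all classes and that any client can be selected in any round.

The **cover number** $\chi$ is the least number of clients that together hold every class. It is the smallest size at which a cohort can be reweighted to have zero QCID.

We write $u=(1/B,\dots,1/B)$ and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

### 2.1 What QCID Does Not See

Let $k\le B/2$ divide $B$. In one population, the clients hold $B/k$ disjoint groups of $k$ classes. In another, every set of $k$ classes occurs. Both contain cohorts of $B/k$ clients with zero QCID.

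By Theorem 5.2, the first population needs order $\sqrt\kappa\log(1/\varepsilon)$ rounds and the second needs order $\sqrt{\kappa/k}\log(1/\varepsilon)$. A rule that always selects the same $B/k$ balanced clients turns the second population into the first. Diversity of cohorts is therefore worth a factor $\sqrt k$ here.

### 2.2 Related Work

Selection by class balance goes back to Duan et al. (2019) and Yang et al. (2020). Our class-wise decomposition of the objective and our Assumption 4.2 follow Zhang et al. (2023).

For clients whose Hessians differ by $\delta$, the optimal number of rounds is of order $\sqrt{\delta/\mu}\log(1/\varepsilon)$ (Arjevani & Shamir, 2015; Kovalev et al., 2022; Jiang et al., 2024). Wang (2026) studies this model with capped participation. Under label skew with balanced weights, the mean-square dissimilarity satisfies $\delta\le\sigma L$, which gives the factor $\sqrt{\sigma\kappa}$.

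The closest result is that of Lee et al. (2017). For finite sums allocated at random to machines, $k$ components each, they obtain $\sqrt{\kappa/k}$ rounds up to logarithms, with a corresponding lower bound for a structured class of methods. We treat arbitrary overlapping allocations, identify the parameter of each, and lose no logarithms.

Our method combines known tools. These are a proximal step with stored gradients, as in Point-SAGA (Defazio, 2016), drift correction (Karimireddy et al., 2020), and accelerated proximal iterations (Lin et al., 2015; Carmon et al., 2022). Eigenvalues of data assignments also appear in gradient coding (Raviv et al., 2018).

Lower bounds that assign the links of a chain to random components typically lose logarithms in the number of machines (Woodworth et al., 2021). We instead use a convex gate that no single client can pass. It is inspired by the wall function of Bubeck et al. (2019). Random embeddings and soft truncation of queries follow Woodworth & Srebro (2016) and Carmon et al. (2020).

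## 3. Methodology

We first define the measure, then derive its dual form, and finally give the training mechanism. Proofs are in the appendix.

### 3.1 A Spectral Class-Imbalance Measure

A **design** consists of a probability vector $q$ on the clients and, for each $n$, a probability vector $a_n\in\mathbb R^B$ supported on $I_n$. Its spectral class-imbalance degree $\sigma$ is defined by
$$\sigma^2=B\,\lambda_{\max}\Big(\sum_nq_n(a_n-u)(a_n-u)^\top\Big).$$

Equivalently, $\sigma^2$ is the largest eigenvalue of the matrix with entries $\sqrt{q_nq_{n'}}\,(B\langle a_n,a_{n'}\rangle-1)$. The quantity $B\cdot\mathrm{QCID}=B|\sum_nq_na_n-u|^2$ is a single Rayleigh quotient of this matrix.

Let $\sigma_*$ be the minimum of $\sigma$ over designs. By a Schur complement, finding it is a semidefinite program in the variables $q_n$ and $q_na_n$.

### 3.2 A Dual Derivation

Call $v_1,\dots,v_B\in\mathbb R^B$ **normalized** if $\sum_bv_b=0$ and $\frac1B\sum_b|v_b|^2\le1$.

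**Theorem 3.1.** *For every population,*
$$\sigma_*=\max_{v\ \mathrm{normalized}}\ \min_n\ \operatorname{dist}\big(0,\operatorname{conv}\{v_b:b\in I_n\}\big)\le1.$$

Define $\sigma_{\rm aff}\le\sigma_*$ by the same formula with affine hulls in place of convex hulls.

### 3.3 A Client Sampling and Training Mechanism

The constants $\mu,L,\zeta$ are those of Assumptions 4.1 and 4.2 below. Fix a design of degree $\sigma$, and put $\bar a=\sum_nq_na_n$.

The *rare* classes are $\mathcal R=\{b:B\bar a_b<1/2\}$. A primed sum runs over $b\notin\mathcal R$, and for these classes we set $c_{nb}=a_{nb}/(B\bar a_b)$. Let
$$f_{n,b}=F_{n,b}-\tfrac\mu2|\cdot|^2,\qquad\lambda=5000(\mu+4\sigma^2L),\qquad\tau=\tfrac14\sqrt{\mu/\lambda}.$$
Fix a covering cohort of size $\chi$, and let $n(b)$ be a member that holds class $b$.

> **Algorithm 1.** Start with $x=z=0$ and $h_b=\nabla f_{n(b),b}(0)$. Repeat the following steps, then output $z$.
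>
> 1. **Rare classes.** Set $y=(x+\tau z)/(1+\tau)$ and collect $g_0=\mu y+\frac1B\sum_{b\in\mathcal R}\nabla f_{n(b),b}(y)$.
> 2. **Client selection.** Draw $n_1,\dots,n_m$ independently from $q$, where $m=4M$.
> 3. **Local updates.** Each selected client $n$ finds a point $w_n$ at which the gradient of
> $$\sum\nolimits'_bc_{nb}f_{n,b}(w)+\Big\langle g_0+\sum\nolimits'_b\big(\tfrac1B-c_{nb}\big)h_b,\,w\Big\rangle+\tfrac\lambda2|w-y|^2$$
> has norm at most $\zeta$. It returns $w_n$ and its class gradients there.
> 4. **Global aggregation.** With $\Theta_b=\frac Bm\sum_ic_{n_ib}$, set
> $$x^+=\frac1m\sum_iw_{n_i},\qquad z^+=(1-\tau)z+\tau y-\frac{2\tau\lambda}{\mu}(y-x^+),$$
> $$h_b^+=\frac{h_b+\frac Bm\sum_ic_{n_ib}\nabla f_{n_i,b}(w_{n_i})}{1+\Theta_b}\qquad(b\notin\mathcal R).$$

If $M\ge\chi$, an iteration takes five rounds with at most $M$ clients in each. A reply contains the model and one vector per class held.

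The cohort gives class $b$ the weight $\Theta_b/B$. The analysis uses the sample size only through $\operatorname{Var}\Theta_b\le1$, a class-by-class form of $\mathbb E[\mathrm{QCID}]\le1/B$.

## 4. Convergence Analysis

**Assumption 4.1 (Smoothness and Strong Convexity).** All $F_b$ and $F_{n,b}$ are $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. Clients evaluate their losses and gradients exactly.

**Assumption 4.2 (Class-wise Similarity).** For all $w$, $n$ and $b\in I_n$, we have $|\nabla F_{n,b}(w)-\nabla F_b(w)|\le\zeta$.

*Pure label skew* means $F_{n,b}=F_b$, so that we may take $\zeta=0$.

**Theorem 4.3 (Upper Bound).** *Under Assumptions 4.1 and 4.2, take any design of degree $\sigma$. Suppose that*
$$M\ge\chi\qquad\text{and}\qquad M\ge B\min\{\sigma^2,\ \max\nolimits_{n,b}a_{nb}\}.$$
*After $K$ rounds, Algorithm 1 satisfies*
$$\mathbb E|z-w^*|^2\le C\kappa\exp\Big(-\frac{cK}{1+\sigma\sqrt\kappa}\Big)|w^*|^2+C(1+\sigma)\frac{\zeta^2}{\mu^2}.$$

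For lower bounds we assume pure label skew and consider two classes of methods. Both may use every client in every round.

**Local-training methods.** Let $T_b(w)=w-\nabla F_b(w)/L$. The server starts with the subspace $W_0=\{0\}$. In round $t$, client $n$ may reach any point of the smallest closed convex cone that contains $W_t$ and is mapped into itself by every $T_b$ with $b\in I_n$. Then $W_{t+1}$ is the linear span of all these cones. The output lies in $W_K$.

This class allows any number of local gradient steps of size at most $1/L$, nonnegative class weights, and corrections supplied by the server. By taking limits it allows exact proximal steps. The server may use momentum and signed aggregation weights. Thus it contains exact-gradient FedAvg and SCAFFOLD with such steps, FedProx, and Algorithm 1.

**General algorithms.** In each round, every client receives an arbitrary message. It makes at most $Q$ adaptive value and gradient queries to its own class losses, at arbitrary points, and sends an arbitrary reply. Memory and shared randomness are allowed. The budget $Q$ is any finite number independent of $d$.

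**Theorem 4.4 (Lower Bound).** *Fix any population. Put $\sigma=\sigma_*$ for local-training methods and $\sigma=\sigma_{\rm aff}$ for general algorithms. Suppose $\sigma\sqrt\kappa\ge C$. For every $K$ and $Q$, in sufficiently large dimension, every $K$-round method in the class has a pure label-skew instance satisfying Assumption 4.1 on which its output $\hat w$ obeys*
$$\mathbb E|\hat w-w^*|^2\ge\frac c{\sqrt\kappa}\exp\Big(-\frac{CK}{\sigma\sqrt\kappa}\Big)|w^*|^2>0.$$

Say that a method has *accuracy* $\varepsilon$ if $\mathbb E|\hat w-w^*|^2\le\varepsilon|w^*|^2$ on every instance, in every dimension. When $\varepsilon\le1/\kappa$, the prefactors in the two theorems change $\log(1/\varepsilon)$ only by a constant factor. This gives the main result.

**Corollary 4.5.** *Assume pure label skew and Assumption 4.1. Let $\sigma_*\sqrt\kappa\ge C$ and $\varepsilon\le1/\kappa$. For every cohort budget $M\ge\max\{\chi,B\sigma_*^2\}$, and for full participation, the least number of rounds in which a local-training method attains accuracy $\varepsilon$ is*
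$$\Theta\big(\sigma_*\sqrt\kappa\log(1/\varepsilon)\big).$$

## 5. Results for Standard Label Partitions

For the usual partitions, $\sigma_{\rm aff}$ and $\sigma_*$ have the same order, so the restriction to local training disappears.

**Theorem 5.1.** *If $|I_n|\le k\le B/2$ for all $n$, and $r=\frac1B\sum_n|I_n|$, then $\sigma_{\rm aff}^2\ge1/(4\min(k,r))$.*

A population is *incidence-transitive* if the permutations of clients and classes that preserve it act transitively on the pairs $(n,b)$ with $b\in I_n$.

**Theorem 5.2.** *Assume pure label skew and Assumption 4.1, and consider either of these cases.*

*(a) The $I_n$ are independent uniform $k$-subsets, with $k\le B/2$ and $r=Nk/B\ge\log B+3$. Put $s=\min(k,r)^{-1/2}$.*

*(b) The population is incidence-transitive. Let $s$ be the degree of the design with uniform $q$ and uniform $a_n$.*

*Let $s\sqrt\kappa\ge C$ and $\varepsilon\le1/\kappa$. For every $M\ge\chi$, Algorithm 1 with a suitable design attains accuracy $\varepsilon$ in $O(s\sqrt\kappa\log(1/\varepsilon))$ rounds. Every general algorithm needs $\Omega(s\sqrt\kappa\log(1/\varepsilon))$ rounds, even with full participation. In case (a), these conclusions hold with probability at least $0.9$ over the population.*

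The two populations of Section 2.1 fall under (b), with $s^2=1$ and $s^2=\frac{B-k}{k(B-1)}$.

*Remark.* No quadratic instance could prove this lower bound. Suppose every $k$-subset occurs and the losses are quadratic. The maps $T_b$ are then affine. For $j\le k$, averaging $T_{b_j}\circ\cdots\circ T_{b_1}(w)$ over all sequences gives $j$ exact gradient steps on $F$. One round of full participation therefore adds $k$ Krylov vectors, and Chebyshev acceleration needs only $O(1+k^{-1}\sqrt\kappa\log(1/\varepsilon))$ rounds.

## 6. Conclusion

For smooth, strongly convex losses under label skew, cohorts that are balanced to constant precision match full participation in worst-case rounds. The speed of local training is then set by the spectrum of the label Gram matrix.

We do not know whether general algorithms can beat $\sigma_*$ on populations with $\sigma_{\rm aff}\ll\sigma_*$. We also leave open nonconvex losses, stochastic gradients and intermittent availability. Algorithm 1 shows class weights and class gradients to the server, so we make no privacy claim.

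## Appendix A. Proofs of Theorems 3.1, 5.1 and 5.2

### A.1 Proof of Theorem 3.1

Let $\mathcal A$ be a compact set of probability vectors, and let $\mathcal X=\operatorname{conv}\{(a-u)(a-u)^\top:a\in\mathcal A\}$. The minimax theorem gives
$$\min_{X\in\mathcal X}B\lambda_{\max}(X)=\max_{Z\succeq0,\ \operatorname{tr}Z\le B}\ \min_{a\in\mathcal A}\,(a-u)^\top Z(a-u)=\max_{v\ \mathrm{normalized}}\ \min_{a\in\mathcal A}\Big|\sum_ba_bv_b\Big|^2.\tag{1}$$
For the last equality, write $Z$ as a Gram matrix. Centering its vectors preserves the objective and does not increase the trace.

Take $\mathcal A$ to be the union of the simplices on the sets $I_n$. Merging all atoms that belong to one client into their mean decreases $X$ in the semidefinite order. So the left side of (1) is $\sigma_*^2$. Finally, some $v_b$ has norm at most one and some client holds $b$, which gives $\sigma_*\le1$. ∎

### A.2 Proof of Theorem 5.1

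First take $v_b=e_b-u$, where the $e_b$ are the standard basis vectors. An affine combination over $I_n$ has the form $a-u$, and
$$|a-u|^2=|a|^2-\frac1B\ge\frac1k-\frac1B\ge\frac1{2k}.$$

Next take $v_b\in\mathbb R^N$ with $n$-th coordinate $(\mathbf 1_{b\in I_n}-|I_n|/B)/\sqrt r$. These vectors span at most $B$ dimensions and are normalized. The $n$-th coordinate of every affine combination over $I_n$ is at least $1/(2\sqrt r)$. ∎

### A.3 Proof of Theorem 5.2

In both cases every client holds the same number $k$ of classes. We use $a_n=\mathbf 1_{I_n}/k$, so that $B\max a_{nb}=B/k\le\chi$. By Theorems 4.3 and 4.4, it suffices to show that $\sigma_{\rm aff}\ge cs$ and that some $q$ gives $\sigma\le Cs$.

**(a)** Theorem 5.1 gives the first inequality. For the second, apply (1) with $\mathcal A=\{a_n\}$ and bound the minimum over $n$ by the average.

For a standard Gaussian vector $g$, we have $|v|=\sqrt{\pi/2}\,\mathbb E|\langle g,v\rangle|$. For normalized $v_b$, the vector $(\langle g,v_b\rangle)_b$ has expected norm at most $\sqrt B$. So the best $q$ satisfies
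$$\sigma\le\sqrt{\pi B/2}\;Y,\qquad Y=\sup_{|t|\le1}\frac1N\sum_n|\langle a_n-u,t\rangle|.$$

Here $\mathbb E\langle a_n-u,t\rangle^2\le1/(kB)$ and $|a_n-u|^2\le1/k$. We symmetrize with independent signs $\epsilon_n$. The contraction principle (Ledoux & Talagrand, 1991) says that applying a 1-Lipschitz function to each coordinate does not increase the expected supremum of a Rademacher sum. Hence
$$\mathbb EY\le\frac1{\sqrt{kB}}+2\,\mathbb E\Big|\frac1N\sum_n\epsilon_n(a_n-u)\Big|\le\frac1{\sqrt{kB}}+\frac2{\sqrt{Nk}}.$$
Thus $\mathbb E\sigma\le4s$, and $\sigma\le80s$ with probability at least $0.95$. Some class is uncovered with probability at most $Be^{-r}<0.05$.

**(b)** Let $X=\frac1N\sum_n(a_n-u)(a_n-u)^\top$. Let $Z$ be the projector onto its top eigenspace, scaled to have trace $B$. Since $s>0$, we have $Zu=0$, so $Z$ is the Gram matrix of normalized vectors $v_b$.

Put $\bar v_n=\sum_ba_{nb}v_b$. The matrix $Z$ is invariant under the symmetries, so $\langle\bar v_n,v_b\rangle$ has the same value for all pairs with $b\in I_n$. Averaging shows that this value is $|\bar v_n|^2=\operatorname{tr}(ZX)=s^2$. Every affine combination over $I_n$ therefore has norm at least $s$. Hence $\sigma_{\rm aff}=\sigma_*=s$. ∎

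## Appendix B. Proof of Theorem 4.3

### B.1 Properties of the Weights

Since $|\bar a-u|^2\le\sigma^2/B$, we have $|\mathcal R|\le4\sigma^2B$. For $n\sim q$, we have $\mathbb Ec_{nb}=1/B$ and $\sum'_bc_{nb}\le2$.

For a family of vectors $h=(h_b)$, write $\|h\|^2=\frac1B\sum'_b|h_b|^2$. The covariance matrix of $a_n$ is at most $\frac{\sigma^2}BI$. Applying this to the vectors $h_b/(B\bar a_b)$ gives
$$\mathbb E\Big|\sum\nolimits'_b\big(c_{nb}-\tfrac1B\big)h_b\Big|^2\le4\sigma^2\|h\|^2.\tag{2}$$

In particular $\operatorname{Var}(Bc_{nb})\le4\sigma^2B$. This variance is also at most $\max_nBc_{nb}\le2B\max a_{nb}$. So $\mathbb E\Theta_b=1$ and $\operatorname{Var}\Theta_b\le1$. By Cauchy–Schwarz,
$$\mathbb E\frac{\Theta_b}{1+\Theta_b}\ge\frac{(\mathbb E\Theta_b)^2}{\mathbb E[\Theta_b(1+\Theta_b)]}\ge\frac13.\tag{3}$$

### B.2 The Local Solutions

Let $f_b=F_b-\frac\mu2|\cdot|^2$ and $G=\frac\mu2|\cdot|^2+\frac1B\sum_{b\in\mathcal R}f_b$. Then $F=G+\frac1B\sum'_bf_b$. The function $G$ is $\mu$-strongly convex and $\frac\lambda2$-smooth.

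We compare the algorithm with an exact sequence that it never computes. It starts at $p=0$ and continues with
$$p^+=\arg\min_w\ \frac1B\sum\nolimits'_bf_b(w)+\langle\nabla G(y),w\rangle+\frac\lambda2|w-y|^2.$$
Expectations below are conditional on the state before the iteration, which determines $p^+$. Put $h_b^*=\nabla f_b(p^+)$ and
$$H=\|h-\nabla f(p)\|^2,\qquad\mathcal D=\|h^*-\nabla f(p)\|^2,\qquad\mathcal E=\|h-h^*\|^2\le\tfrac76H+7\mathcal D.$$

Let $g_{nb}=\nabla f_b(w_n)$ and $d_n=w_n-p^+$. Step 3 and Assumption 4.2 give
$$\lambda(y-w_n)=\nabla G(y)+\sum\nolimits'_bc_{nb}g_{nb}+\sum\nolimits'_b\big(\tfrac1B-c_{nb}\big)h_b+e_n,\qquad|e_n|\le4\zeta.\tag{4}$$
Subtracting the optimality condition of $p^+$ yields
$$\lambda d_n+\sum\nolimits'_bc_{nb}(g_{nb}-h_b^*)=\xi_n:=\sum\nolimits'_b\big(c_{nb}-\tfrac1B\big)(h_b-h_b^*)-e_n.$$

Define $\Gamma_n=\sum'_bc_{nb}\langle g_{nb}-h_b^*,d_n\rangle$. Taking the inner product with $d_n$ gives $\lambda|d_n|^2+2\Gamma_n\le|\xi_n|^2/\lambda$. By (2) and cocoercivity,
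$$\mathbb E\big[\lambda|d_n|^2+2\Gamma_n\big]\le\delta:=\frac{8\sigma^2\mathcal E+32\zeta^2}{\lambda},\qquad\sum\nolimits'_bc_{nb}|g_{nb}-h_b^*|^2\le L\Gamma_n.\tag{5}$$

By convexity, $\bar d=x^+-p^+$ satisfies $\lambda\mathbb E|\bar d|^2\le\delta$. The update of $h_b$ is a convex combination, so (3) and (5) give
$$\mathbb EH^+\le\tfrac23\mathcal E+L\delta+2\zeta^2.\tag{6}$$

### B.3 A Lower Model of the Objective

For every $w$, smoothness and convexity give
$$f_b(w)\ge f_b(w_n)+\langle g_{nb},w-w_n\rangle+\tfrac1{2L}|g_{nb}-\nabla f_b(w)|^2.$$
Insert the two bounds
$$f_b(w_n)\ge f_b(p^+)+\langle h_b^*,d_n\rangle,\qquad|g_{nb}-\nabla f_b(w)|^2\ge\tfrac12|h_b^*-\nabla f_b(w)|^2-|g_{nb}-h_b^*|^2.$$
Multiply by $c_{nb}$, sum over $b$, and take expectations. The error terms total at most $\frac32\mathbb E\Gamma_n\le\delta$. Also,
$$G(w)\ge G(p^+)+\langle\nabla G(y),w-p^+\rangle+\tfrac\mu2|w-y|^2-\tfrac\lambda4|y-p^+|^2.$$

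With $P=y-p^+$ and $s=\nabla G(y)+\mathbb E\sum'_bc_{nb}g_{nb}$, we obtain
$$F(w)\ge F(p^+)+\langle s,w-p^+\rangle+\tfrac\mu2|w-y|^2+\tfrac1{4L}\|h^*-\nabla f(w)\|^2-\tfrac\lambda4|P|^2-\delta.\tag{7}$$

The server's direction is $\hat g=\lambda(y-x^+)=\lambda(P-\bar d)$. By (4), $\mathbb E\hat g=s+\bar e$ with $|\bar e|\le4\zeta$.

### B.4 Contraction

Let $\tilde z=(1-\tau)z+\tau y$ and $o=(1-\tau)(p-x)$. Since $(1-\tau)x+\tau\tilde z=y$,
$$\Delta:=(1-\tau)p+\tau w^*-p^+=P+o-\tau(\tilde z-w^*).$$
Use (7) at $p$ and at $w^*$, with weights $1-\tau$ and $\tau$. Writing $F^*=F(w^*)$, we get
$$F(p^+)-F^*\le(1-\tau)(F(p)-F^*)-\mathbb E\langle\hat g,\Delta\rangle+\langle\bar e,\Delta\rangle-\tfrac{\tau\mu}2|y-w^*|^2-\tfrac{\mathcal D}{8L}+\tfrac\lambda4|P|^2+\delta.$$

We have $\tau^2/\mu=1/(16\lambda)$ and $1/\lambda\le4\tau/\mu$. Expanding squares and applying Young's inequality gives
$$\tfrac\mu4|z^+-w^*|^2\le\tfrac\mu4|\tilde z-w^*|^2-\tau\langle\hat g,\tilde z-w^*\rangle+\tfrac\lambda8\big(|P|^2+|\bar d|^2\big),$$
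$$-\langle\hat g,\Delta\rangle\le\tau\langle\hat g,\tilde z-w^*\rangle+\tfrac\lambda2\big(|o|^2+|\bar d|^2-|P|^2\big),$$
$$\langle\bar e,\Delta\rangle\le\tfrac{\tau\mu}8|\tilde z-w^*|^2+\tfrac\lambda8|P|^2+\tfrac\lambda4|o|^2+C\tau\zeta^2/\mu.$$

When these are combined with the bound on $F(p^+)$, the terms in $|P|^2$ and in $\hat g$ cancel. Convexity gives
$$\tfrac\mu4\big(1+\tfrac\tau2\big)|\tilde z-w^*|^2\le\tfrac\mu4\big(1-\tfrac\tau2\big)|z-w^*|^2+\tfrac{\tau\mu}2|y-w^*|^2.$$
Therefore $\Phi=F(p)-F^*+\frac\mu4|z-w^*|^2+\lambda|x-p|^2$ satisfies
$$\mathbb E\Phi^+\le\big(1-\tfrac\tau2\big)\Phi-\tfrac{\mathcal D}{8L}+3\delta+C\tau\zeta^2/\mu.$$

Add (6) multiplied by $1/(50L)$. Since $8\sigma^2/\lambda\le1/(2500L)$, the terms in $\mathcal E$ total at most
$$\frac{3\mathcal E}{200L}\le\frac78\cdot\frac H{50L}+\frac{\mathcal D}{8L}.$$
Also $7/8\le1-\tau/2$ and $1/L\le C(1+\sigma)\tau/\mu$. So $\Lambda=\Phi+H/(50L)$ obeys
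$$\mathbb E\Lambda^+\le\big(1-\tfrac\tau2\big)\Lambda+C(1+\sigma)\tau\zeta^2/\mu.$$

Initially $\Lambda\le L|w^*|^2+\zeta^2/L$. Iterating, and using $|z-w^*|^2\le4\Lambda/\mu$ and $\tau\ge c/(1+\sigma\sqrt\kappa)$, proves the theorem. ∎

## Appendix C. Proof of Theorem 4.4

### C.1 A Chain of Convex Gates

Take normalized vectors $v_b$ attaining $\sigma$. The maximum is attained in the affine case too, because the distance is upper semicontinuous in $v$. In $\mathbb R^{1+B}$ set $\phi_b=(\sigma,v_b)$ and $e=(1,0)$. The average of the $\phi_b$ is $\sigma e$.

Let $V_n$ be the convex cone generated by $\{\phi_b:b\in I_n\}$ in the local-training case, and their linear span in the general case. Then
$$\langle e,y\rangle\le|y|/\sqrt2\qquad(y\in V_n).\tag{8}$$
Indeed, an element of $V_n$ with positive first coordinate is a positive multiple of $(\sigma,v)$ with $v$ in the relevant hull, and $|v|\ge\sigma$.

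So the classes together determine the direction $e$, while each client stays at least $45^\circ$ from it. Our gate opens only near $e$. For $\eta\ge0$ define
$$\mathcal C_\eta=\big\{(x,y,x'):\ |y|\le x+\eta,\ \ 4\langle e,y\rangle-3x-x'\le4\eta\big\},$$
$$\psi_b(x,y,x')=\frac12\operatorname{dist}^2\big((x,y,x'),\mathcal C_\eta\big)+\frac{(\sigma x-\langle\phi_b,y\rangle-\eta)_+^2}{2(2+|v_b|^2)}.$$
Both terms are convex and 1-smooth.

For $w=(x_0,y_0,x_1,\dots,y_{K-1},x_K)$, let
$$\Psi_b(w)=\sum_{j<K}\psi_b(x_j,y_j,x_{j+1}),\qquad F_b(w)=\frac\mu2|w|^2-x_0+\frac L4\Psi_b(w).$$
Each variable occurs in at most three terms, so $\Psi_b$ is 3-smooth. Hence Assumption 4.1 holds when $\kappa\ge4$.

### C.2 The Minimizer Decays Slowly

Put $\omega=1/(\sigma\sqrt\kappa)$, so that $L\sigma^2=\mu/\omega^2$. By hypothesis we may assume $\omega\le1/14000$.

**Lemma C.1.** *For $\eta=0$, the minimizer has $x_K^*>0$ and $(x_K^*)^2\ge\frac\omega4e^{-C\omega K}|w^*|^2$.*

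*Proof.* The function $\bar\psi=\frac1B\sum_b\psi_b$ is positively homogeneous of degree two.

Let $t=x-\langle e,y\rangle$. By Cauchy–Schwarz, the class terms contribute at least $\sigma^2t_+^2/6$ to $\bar\psi$. The half-space in $\mathcal C_0$ contributes at least $(x-x'-4t)_+^2/52$. Comparing $t$ with $(x-x')/8$ gives
$$\bar\psi(x,y,x')\ge\sigma^2(x-x')_+^2/384.\tag{9}$$
For $0\le x'\le x$, direct substitution gives
$$\bar\psi\big(x,\tfrac{3x+x'}4e,x'\big)\le\sigma^2(x-x')^2/64.\tag{10}$$

Work at the minimizer. Let $E_j$ be the part of $F+x_0$ that involves only $x_j,y_j$ and later variables. Given $x_j$, the remaining variables minimize $E_j$. If $x_j\ge0$, trying the sequence $(1-\omega)^{i-j}x_j$ and using (10) shows that
$$E_j\le2\mu x_j^2/\omega.\tag{11}$$
The same trial with a small positive $x_0$ shows that $\min F<0$. Hence $x_0>0$. Also $|w^*|^2\le2E_0/\mu\le4x_0^2/\omega$.

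Suppose $x_j>0$ and $x_{j+1}=\varrho x_j$ with $\varrho<1$. By (9), link $j$ costs at least $\mu(1-\varrho)^2x_j^2/(1536\omega^2)$. For $\varrho\le0$ this contradicts (11).

For $0<\varrho<1$, replace $y_j$ by $x_je$ and divide all later variables by $\varrho$. Link $j$ then costs nothing. Optimality and (11) give
$$\frac{\mu(1-\varrho)^2x_j^2}{1536\,\omega^2}\le\mu x_j^2+(\varrho^{-2}-1)E_{j+1}\le\mu x_j^2\Big(1+\frac{4(1-\varrho)}\omega\Big).$$
So $1-\varrho\le7000\omega$. By induction $x_K\ge(1-7000\omega)^Kx_0$, which proves the lemma. ∎

### C.3 Local-Training Methods

Take $\eta=0$ and number the rounds from zero. We show by induction that $W_t$ uses only the coordinates $x_j,y_j$ with $j<t$.

Fix a client $n$. Let $\mathcal K$ be the closed convex cone in which those coordinates and $x_t$ are free, $y_t\in V_n$, and all later coordinates vanish. It suffices to show that $T_b\mathcal K\subseteq\mathcal K$ for $b\in I_n$.

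At $w\in\mathcal K$, the links after $t$ have zero gradient. Project $(x_t,y_t,0)$ onto the set $\{|y|\le x\}$. The result is $(\hat x,\theta y_t,0)$ for some $\theta\in[0,1]$. By (8),
$$4\langle e,\theta y_t\rangle\le2\sqrt2\,|\theta y_t|\le3\hat x.$$
So this point lies in $\mathcal C_0$ and is also the projection onto $\mathcal C_0$.

Consequently $T_b(w)$ has $x_{t+1}=0$. Its $y_t$-block is
$$\Big(1-\frac1\kappa-\frac{1-\theta}4\Big)y_t+\beta\phi_b\qquad\text{for some }\beta\ge0,$$
which lies in $V_n$. This proves the induction step.

The output therefore has $x_K=0$. Lemma C.1 and $\omega\ge\kappa^{-1/2}$ finish this case.

### C.4 General Algorithms

**Margins.** The set $\mathcal C_\eta$ is a translate of $\mathcal C_0$ by $-\eta(1,0,1)$. By strong convexity, the minimizer is continuous in $\eta$. Fix $\eta>0$ so small that
$$x_K^*\ge2\eta\qquad\text{and}\qquad(x_K^*)^2\ge\tfrac\omega8e^{-C\omega K}|w^*|^2.$$
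Fix $D>|w^*|$, and put $\eta'=\eta/(10+10\sqrt B)$.

**Random embedding.** Let each $y_j$ range over $\mathbb R^m$. In link $j$, replace $e$ and $\phi_b$ by $O_je$ and $O_j\phi_b$, where the $O_j:\mathbb R^{1+B}\to\mathbb R^m$ are independent uniform isometries.

Next put $x_j=\langle\nu_j,w\rangle$ and $y_j=U_j^\top w$, where $(\nu_0,U_0,\dots,U_{K-1},\nu_K)$ is an independent uniform orthonormal frame in $\mathbb R^d$. By reflection symmetry and uniqueness, the new minimizer is the isometric image of the old one.

**Unbounded queries.** Let $\rho(w)=\vartheta(|w|/D)\,w$. Here $\vartheta$ is a fixed smooth function with values in $[0,1]$ that equals one on $[0,2]$ and zero on $[3,\infty)$.

The Jacobian of $\rho$ is bounded by $C$ and is $C/D$-Lipschitz. Also $|\nabla\Psi_b(\rho(w))|\le9D$. So $\Psi_b\circ\rho$ is $C_1$-smooth for an absolute constant $C_1$. Replace $\Psi_b$ by
$$\Psi_b(\rho(w))+C_1(|w|-D)_+^2.$$

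For $|w|<2D$ both terms are convex. For $|w|\ge2D$ the second has Hessian at least $C_1I$. The sum is thus convex, and it is unchanged near $w^*$. Carrying out the whole construction with $L/C$ in place of $L$ restores Assumption 4.1 and changes only constants.

**Truncated oracles.** Consider a second run of the algorithm. In round $t$, its oracle omits all links after $t$ and omits the half-space constraint in link $t$. Let $\mathcal G_t$ consist of the random seed, $(\nu_j,U_j)_{j\le t}$ and $(O_j)_{j<t}$.

In this run, everything before round $t$ is determined by $\mathcal G_t$. Every query of client $n$ in round $t$ is determined by $\mathcal G_t$ and the restriction of $O_t$ to $V_n$.

Condition on this information. Let $x_j,y_j$ be the coordinates of $\rho(w)$ for such a query $w$, and let $\Pi$ be the projection onto $V_n$. The remaining frame vectors, and the direction of $O_t(e-\Pi e)$, are uniform in the corresponding orthogonal complements. Since $|\rho(w)|\le3D$,
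$$\mathbb E\langle O_t(e-\Pi e),y_t\rangle^2\le\frac{9D^2}{m-B},\qquad\mathbb E\sum_{j>t}\big(x_j^2+|y_j|^2\big)\le\frac{9D^2K(m+1)}{d-K(m+1)}.$$

There are at most $NKQ$ queries. The output of this run is determined by the seed and $(\nu_j,U_j,O_j)_{j<K}$. Choose $m$ large and then $d$ large. By Markov's inequality and a union bound, the following hold together with probability at least $1/2$.

1. At every query, $|\langle O_t(e-\Pi e),y_t\rangle|\le\eta'$, and $|x_j|,|y_j|\le\eta'$ for all $j>t$.
2. The output satisfies $|\hat w|>3D$ or $|\langle\nu_K,\hat w\rangle|\le\eta'$.

**The two runs coincide.** On this event, the links after $t$ vanish near each query. In link $t$, let $(\hat x,\theta y_t,x_{t+1})$ be the projection onto $\{|y|\le x+\eta\}$. By (8) we have $|\Pi e|\le1/\sqrt2$, so
$$4\langle O_te,\theta y_t\rangle-3\hat x-x_{t+1}\le3(\hat x+\eta)+4\eta'-3\hat x+\eta'<4\eta.$$
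The omitted constraint is therefore inactive. The true and truncated oracles give the same values and gradients, and the runs coincide.

On the same event, $|\hat w-w^*|\ge x_K^*/2$. Hence
$$\mathbb E|\hat w-w^*|^2\ge\frac\omega{64}e^{-C\omega K}|w^*|^2.$$
The norm $|w^*|$ does not depend on the embedding, so some fixed embedding satisfies the same inequality. ∎
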